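# CAUSAL ABSTRACTION OF LINEAR SYSTEMS: WHAT THE GRAPH CAN GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact causal abstraction of a linear model can be sought in two stages: partition the causal graph, then fit aggregation weights. This requires knowing from the graph which partitions will work. The All-In and One-Child conditions suffice but are very restrictive, and tighter conditions that remain efficient to use have been asked for. We determine how far this programme can go. Our main theorem is that deciding whether a partition admits an exact abstraction for almost all edge weights is complete for ∀∃ℝ, the universal–existential theory of the reals. This holds for two-layer acyclic graphs whose clusters have at most three nodes and at most two children. Hence no exact condition has efficiently checkable certificates unless NP = coNP. In contrast, the partitions that admit an abstraction on an open set of weights have an exact graphical characterization, which allows cycles and is testable in polynomial time. We also give a polynomial-time sufficient condition that strictly extends One-Child, and a family of fully connected networks of input width $n\ge2$ for which an abstraction is guaranteed exactly when $n\notin\{2,4,8\}$.

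## 1 INTRODUCTION

A causal abstraction (CA) replaces groups of variables by aggregates while preserving the effects of interventions (Rubenstein et al., 2017; Beckers & Halpern, 2019). For linear structural causal models (SCMs), Anonymous (2026) shows that the existence of an exact CA can sometimes be read from the graph. It suffices that the cluster graph is acyclic, that all members of a cluster point to the same other clusters (*All-In*), and that no cluster has two children (*One-Child*). The last requirement forbids branching at the high level, and that paper closes by asking for tighter conditions that still permit efficient learning.

Three examples show what such a condition must distinguish. In each, adjacent clusters are fully connected.

- A cluster of two suppliers feeds two singleton customers. An abstraction exists only when a $2\times2$ determinant of weights vanishes.
- One of the customers is replaced by a cluster of two. Its aggregation weights can absorb the mismatch, so an abstraction exists for almost all weights, although One-Child fails.
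- Three clusters of size two are joined by $1\to2\to3$ and $1\to3$. The aggregation vector of the last must be an eigenvector of $\mathbf A_{13}^{-1}\mathbf A_{12}\mathbf A_{23}$. A real one exists on one open set of weights, and none exists on another.

We call a partition *feasible* if it works on an open set of weights, and *guaranteed* if it works for almost all weights. Our contributions are:

1. We characterize feasible partitions of arbitrary directed graphs by a polynomial-time condition (Theorem 1). It implies that One-Child must hold on average.
2. We prove that recognizing guaranteed partitions is ∀∃ℝ-complete as soon as two children are allowed (Theorem 3). The proof also settles the complexity of deciding whether a generic sparse polynomial system has a real solution with non-zero coordinates (Theorem 4).
3. We give a broader sufficient condition, under which the aggregation weights solve a linear system (Theorem 7). We show that finding the best guaranteed partition is ∀∃ℝ-hard (Corollary 8).

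Section 2 recalls the background. Section 3 treats existence and Section 4 treats learning. All proofs are in Appendix A.

### 1.1 Related Work

Massidda et al. (2024) characterize linear CAs of acyclic models by equations in the weights and derive the necessary condition later named All-In. Anonymous (2026), the closest work to ours, extends the equations to non-negative cyclic models and proves the sufficient condition above. Massidda et al. (2026) complete a partially specified abstraction, using the graph to list candidates and data to filter them. Saulus et al. (2026) discover abstractions under a low-rank hypothesis. These works do not determine which partitions admit an abstraction for generic weights.

The abstraction equations ask for a subrepresentation of a quiver representation with one line at each vertex. With specially chosen matrices, such problems realize every projective variety (Reineke, 2013). For generic dense complex matrices, Muller et al. (2023) decide existence and compute the dimension and degree of the solution set. Generic sparse systems over $\mathbb C$ are governed by their Newton polytopes (Bernstein, 1975; Sturmfels, 1994). Theorem 1 applies that classical principle to CA, and we prove it directly.

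Our main theorem concerns generic *real* weights. Dörfler et al. (2024) use the theory of the reals to study identification in linear SCMs, and Dobbins et al. (2018) and Schaefer & Štefankovič (2024) study ∀∃ℝ. The obstacle here is that a reduction cannot specify any coefficient or sign, nor require two coefficients to be equal. Our use of one-sided relaxations is in the spirit of Mnëv (1988) and Shor (1991). Our Boolean gadgets, which work against adversarial constraints, are in the spirit of those of Erdős et al. (1980) for choosability.

## 2 BACKGROUND

**Notation.** Let $\mathcal G$ be a directed graph on $\{1,\dots,p\}$ with edge set $\mathcal E$. Cycles and loops are allowed. A *weight matrix* $\mathbf A\in\mathbb R^{\mathcal E}$ defines the SCM $\mathbf X=\mathbf A^T\mathbf X+\mathbf U$. A partition $\pi$ has clusters $\pi(1),\dots,\pi(k)$ of sizes $n_i$, and $\mathbf A_{ij}$ is the block with rows $\pi(i)$ and columns $\pi(j)$.

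The *cluster graph* $\mathcal G_\pi$ has an edge $i\to j$, for $i\neq j$, when some edge of $\mathcal G$ leads from $\pi(i)$ to $\pi(j)$. Let $d_i$ be the number of children of $i$. *All-In* says that for each edge $i\to j$, every node of $\pi(i)$ has a child in $\pi(j)$. *One-Child* says that every $d_i\le1$.

A constructive linear abstraction along $\pi$ has variables $Y_i=\mathbf t_i^T\mathbf X_{\pi(i)}$, noises $\mathbf s_i^T\mathbf U_{\pi(i)}$ and weights $\tilde{\mathbf A}$. High-level loops can be removed by rescaling. Consistency under interventions is then equivalent to

$$
(\mathbf I-\mathbf A_{ii})\mathbf s_i=\mathbf t_i,\qquad \mathbf A_{ij}\mathbf s_j=\tilde a_{ij}\mathbf t_i\quad(i\ne j). \tag{1}
$$

This is proved for acyclic models and for non-negative models with spectral radius $\rho(\mathbf A)<1$ (Massidda et al., 2024; Anonymous, 2026, Theorem 5). For other weights we take (1) as the definition. We write $s_r,t_r$ for the entries at node $r$, and $\mathbf T$ for the aggregation matrix.

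The class ∀∃ℝ consists of the problems reducible in polynomial time to the truth of sentences $\forall \mathbf a\,\exists \mathbf y\,\varphi$ over $\mathbb R$, with $\varphi$ quantifier-free. It contains $\Pi_2^p$, and hence NP and coNP. We use the following consequence of Schaefer & Štefankovič (2024, Corollary 1.3).

**Fact.** *It is ∀∃ℝ-complete to decide sentences*

$$
\Psi:\quad\forall \mathbf a\in[-1,1]^n\ \ \exists \mathbf y\in[-1,1]^m\ \ \varphi(\mathbf a,\mathbf y), \tag{2}
$$

*where $\varphi$ is built with $\wedge$ and $\vee$ from weak inequalities between arithmetic terms with integer constants.*

## 3 EXISTENCE OF LINEAR ABSTRACTIONS

### 3.1 Problem Setup

**Definition 1.** A solution of (1) is *proper* if every $t_r$ is non-zero and $\tilde a_{ij}\neq0$ on every edge of $\mathcal G_\pi$. A *proper abstraction* is a real proper solution.

Thus no variable is marginalized and no cluster edge is cancelled. This is the kind of abstraction constructed in Theorem 8 of Anonymous (2026). As there, aggregation weights may have either sign.

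**Definition 2.** Let $W\subseteq\mathbb R^{\mathcal E}$ be the set of weights that have a proper abstraction along $\pi$. The partition is *feasible* if $W$ has positive Lebesgue measure, and *guaranteed* if the complement of $W$ is null.

Discarding a null set plays the role of a faithfulness assumption. Since $W$ is semialgebraic, $\pi$ is feasible exactly when $W$ has interior points, and guaranteed exactly when $W$ is dense. Both properties depend only on $(\mathcal G,\pi)$.

### 3.2 A Graphical Characterization of Feasibility

**Definition 3.** Add a loop to every node of $\mathcal G$ that lacks one. For $r\in\pi(i)$, and $j$ equal to $i$ or to a child of $i$, the *bundle* $(r,j)$ is the set of edges from $r$ into $\pi(j)$. A *transversal* consists of one edge from each bundle. A real function on a transversal is *balanced* if it sums to zero over the edges leaving each node, over the edges entering each node, and over the edges from $\pi(i)$ to $\pi(j)$ for each $i\ne j$.

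All-In says precisely that a transversal exists.

**The Transversal Condition:** *some transversal carries no non-zero balanced function.*

**Theorem 1.** *For any $(\mathcal G,\pi)$ the following are equivalent, and can be tested in polynomial time.*

1. *The Transversal condition holds.*
2. *$\pi$ is feasible.*
3. *On a non-empty open set of positive weights with $\rho(\mathbf A)<1$, there is a proper abstraction whose coefficients are all positive.*
4. *For almost all real weights, (1) has a proper complex solution.*

*In that case, for almost all $\mathbf A\in W$, the proper abstractions up to rescaling of the $Y_i$ form a manifold of dimension $\sum_i(n_i-1)(1-d_i)$.*

**Corollary 2.** *A feasible partition satisfies $\sum_i(n_i-1)d_i\le\sum_i(n_i-1)$. If $\mathcal G$ is strongly connected and $k\ge2$, each of its non-singleton clusters has exactly one child.*

So branching at a non-singleton cluster must be paid for by large sink clusters.

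### 3.3 The Complexity of a Guarantee

**Theorem 3 (Main).** *Deciding whether $\pi$ is guaranteed for $\mathcal G$ is ∀∃ℝ-complete. More precisely, a sentence $\Psi$ of the form (2) can be converted in polynomial time into a pair $(\mathcal G,\pi)$ with these properties.*

1. *$\mathcal G$ is acyclic, with no directed path of length two and no edge inside a cluster. All-In holds. Each cluster has at most three nodes and at most two children.*
2. *If $\Psi$ is true, $\pi$ is guaranteed.*
3. *If $\Psi$ is false, there is a non-empty open set of positive weights with no marginalization-free abstraction along $\pi$.*

By the third property, the hardness persists if only non-negative edge weights are of interest. Unless NP = coNP, guaranteed partitions are characterized neither by the presence nor by the absence of a polynomially checkable structure, such as a matching, a flow or an efficiently recognizable subgraph.

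The core of the proof does not mention causality. A *template* is a list of polynomial equations in which only the monomials are specified. Every coefficient is an independent parameter.

**Theorem 4.** *It is ∀∃ℝ-complete to decide whether a template has, for almost all real coefficients, a real solution with no zero coordinate. This holds for degree at most three.*

Think of the coefficients as chosen by an adversary who wants there to be no solution. We build in tests, each of which produces a solution when the adversary departs from an intended choice. To pass them all, the adversary must write down a relaxation of the constraints of $\Psi$, together with a box of values for $\mathbf a$. The adversary can then win only if $\Psi$ is false.

The open set in Theorem 3 may be tiny. The difficulty is nevertheless not confined to rare events.

**Proposition 5.** *Fix $\varepsilon>0$ and let the weights be independent and uniform on $(0,1)$. For pairs with property 1 of Theorem 3, it is NP-hard to distinguish $\Pr[\mathbf A\in W]=1$ from $\Pr[\mathbf A\in W]\le2^{-p^{1-\varepsilon}}$.*

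Even fully connected networks behave irregularly.

**Proposition 6.** *For $n\ge2$, take the fully connected feed-forward network with layers of sizes $n$, $n^2$ and $n^2-n$. Let the first and last layers be clusters, and split the middle layer into $n$ clusters of size $n$. This partition is guaranteed if and only if $n\notin\{2,4,8\}$.*

The exceptions come from the complex numbers, the quaternions and the octonions.

## 4 LEARNING ABSTRACTIONS

### 4.1 Learning $\mathbf T$

By Theorem 3, an efficient sufficient condition must be incomplete unless P = NP. One-Child can still be relaxed. View a transversal as an undirected bipartite graph, in which the edge $r\to q$ joins a tail copy $r^-$ to a head copy $q^+$.

**The Forest Condition:** *some transversal is a forest.*

**Theorem 7.** *Fix any high-level matrix $\tilde{\mathbf A}$ with graph $\mathcal G_\pi$.*

1. *If the Forest condition holds, almost every $\mathbf A$ has a proper abstraction with this $\tilde{\mathbf A}$, so $\pi$ is guaranteed. If it fails, almost no $\mathbf A$ has one with this $\tilde{\mathbf A}$.*
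2. *The condition can be tested in polynomial time. It holds whenever $\mathcal G_\pi$ is acyclic and All-In and One-Child hold.*
3. *If $\mathcal G_\pi$ is an orientation of a forest, then feasibility, being guaranteed and the Forest condition are equivalent.*

With $\tilde{\mathbf A}$ fixed, (1) is linear in $(\mathbf s,\mathbf t)$, and a random vector in its solution space gives the abstraction. No non-convex optimization is needed. The theorem also limits the interpretation of the result. Under the Forest condition, and so under the earlier sufficient condition, almost any high-level weights fit exactly. They carry information only together with $\mathbf T$.

### 4.2 Learning $\pi$

The partitioning methods of Anonymous (2026) seek few intra-cluster edges within a budget of clusters. Over guaranteed partitions, even recognizing an optimum of zero is hard.

**Corollary 8.** *Given an acyclic graph and a budget $k$, it is ∀∃ℝ-hard to decide whether some guaranteed partition has at most $k$ clusters and no intra-cluster edge.*

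## 5 DISCUSSION

The graph tells us efficiently whether exact abstraction requires fine-tuned weights. Over $\mathbb C$ this is the whole answer, because feasibility already gives existence almost everywhere. The hardness comes from requiring real aggregates. In practice, the Transversal condition can be used to reject partitions and the Forest condition to accept them.

Our results concern exact, marginalization-free abstractions with signed aggregation weights, and they ignore null sets of edge weights. We leave open the complexity of a guarantee when adjacent clusters are fully connected. Proposition 6 shows that a classification of that case must account for the possible dimensions of real division algebras.

## A MATHEMATICAL PROOFS

### A.1 Proofs of Theorem 1 and Corollary 2

If All-In fails, some row of (1) reads $0=\tilde a_{ij}t_r$ on a cluster edge, and all four statements fail. Assume All-In, and let $m=\sum_in_i(1+d_i)$ be the number of bundles.

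**Free coefficients.** Put $b_{rq}=a_{rq}$ between clusters and $b_{rq}=\delta_{rq}-a_{rq}$ within a cluster. Put $\lambda_{ij}=\tilde a_{ij}$ and $\lambda_{ii}=1$. Then (1) has one equation per bundle:

$$
\sum_{q\in\pi(j)}b_{rq}s_q-\lambda_{ij}t_r=0,\qquad r\in\pi(i). \tag{3}
$$

Weight matrices correspond to the slice on which $b_{rr}=1$ for each added loop. Multiplying row $r$ of $\mathbf b$ and $t_r$ by the same non-zero number preserves (3). For statements about measure, we may therefore let $\mathbf b$ vary freely on all edges, including the added loops.

Over $\mathbb R$ or $\mathbb C$, let $Z$ be the set of $(\mathbf b,\mathbf s,\mathbf t,\tilde{\mathbf A})$ that properly solve (3). At a point of $Z$, each bundle has an edge $r\to q$ with $s_q\ne0$. Different equations involve different entries of $\mathbf b$, so the derivative of (3) in $\mathbf b$ is surjective. Hence $Z$ is a manifold, and its projection to $\mathbf b$ is a submersion exactly where the Jacobian $\mathbf J$ in $(\mathbf s,\mathbf t,\tilde{\mathbf A})$ has rank $m$.

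The set $Z^*$ where every $s_q\ne0$ is dense in $Z$: perturb $\mathbf s$ and correct one coefficient in each bundle.

**The Jacobian.** For an edge $r\to q$ from $\pi(i)$ to $\pi(j)$, define

$$
\mathbf v_{rq}=\mathbf e(s_q)-\mathbf e(t_r)-\mathbf e(\tilde a_{ij}).
$$

Here $\mathbf e(\cdot)$ is a coordinate vector, and the last term is omitted if $i=j$. The linear relations among the vectors of a transversal are exactly its balanced functions.

On $Z^*$, multiply each column of $\mathbf J$ by its variable and divide row $(r,j)$ by $\lambda_{ij}t_r$. That row becomes

$$
\sum_{q\in\pi(j)}\mu_{rq}\mathbf v_{rq},\qquad \mu_{rq}=\frac{b_{rq}s_q}{\lambda_{ij}t_r},\qquad\sum_{q\in\pi(j)}\mu_{rq}=1. \tag{4}
$$

Every $\boldsymbol\mu$ with these sums occurs, for any prescribed non-zero values of the variables.

Suppose that every transversal is dependent. By multilinearity all $m\times m$ minors of (4) vanish, so $\mathbf J$ has rank below $m$ on $Z^*$, and hence on $Z$. By Sard's theorem the complex projection has null image. The image is constructible, so it lies in a proper algebraic subset, whose real points are null. Statements 2–4 all fail.

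Suppose that some transversal is independent. Taking $\boldsymbol\mu$ to be its indicator gives rank $m$ at a real point, so the real and complex images both have interior points. This gives statement 2. A constructible set with interior points contains a non-empty Zariski-open set, which gives statement 4.

**Positivity.** In the second case, some minor of (4) is a non-zero polynomial on the affine space of admissible $\boldsymbol\mu$. We can therefore keep rank $m$ while taking $\boldsymbol\mu$ negative on intra-cluster edges other than loops, and positive elsewhere. Take $\mathbf s=\mathbf t=\mathbf 1$ and $\tilde a_{ij}=1/k$. Rescale each row by $\gamma_r>0$ so that $b_{rr}=1$ on added loops and $b_{rr}=1/2$ on original loops. The resulting weights are positive and satisfy

$$
((\mathbf I-\mathbf A)\mathbf 1)_r=\gamma_r(1-d_i/k)>0,
$$

so $\rho(\mathbf A)<1$. The projection is a submersion at this point, which gives statement 3.

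**Algorithm and dimension.** An independent transversal is a common independent set of size $m$ in two matroids: the partition matroid of the bundles and the linear matroid of the $\mathbf v_{rq}$. Matroid intersection decides in polynomial time whether one exists (Edmonds, 1970).

By Sard's theorem, almost every non-empty fibre is a manifold of dimension $2p+\sum_id_i-m$. Normalizing one entry of each $\mathbf t_i$ to $1$ subtracts $k$ and leaves $\sum_i(n_i-1)(1-d_i)$.

This number must be non-negative, which is the inequality of Corollary 2. In the strongly connected case every $d_i\ge1$, so every summand must vanish. □

### A.2 Proof of Theorem 4

The set of solvable coefficient vectors is semialgebraic, so it has full measure exactly when it is dense. Density says that for every $\mathbf c$ and every $\epsilon>0$ there are a vector $\mathbf c'$ within $\epsilon$ of $\mathbf c$ and a solution for $\mathbf c'$. This proves membership in ∀∃ℝ. Hardness takes three steps.

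#### Step 1: a normal form

Call a polynomial *elementary* if, up to sign, it is one of

$$
x_i-1,\qquad x_i-x_j,\qquad x_i+x_j-x_l,\qquad x_ix_j-x_l,
$$

with distinct indices. Say that $\mathbf x\in\mathbb R^N$ *extends* $\mathbf a$ if its first $n$ coordinates are $\mathbf a$.

**Lemma 9.** *From $\Psi$ one can compute in polynomial time a list $\mathcal H$ of elementary polynomials such that:*

- **(N1)** *If $\Psi$ is true, every $\mathbf a\in(0,1)^n$ has an extension $\mathbf x>0$ with $h(\mathbf x)\ge0$ for all $h\in\mathcal H$.*
- **(N2)** *If $\Psi$ is false, some $\mathbf a^*\in(0,1)^n$ has no extension $\mathbf x\ge0$ with $h(\mathbf x)\ge0$ for all $h\in\mathcal H$.*
- **(N3)** *For each $l>n$, the list contains a polynomial $g-x_l$ in which $g$ involves only earlier variables.*

*Proof.* Substitute affinely so that $\mathbf a$ ranges over $[0,1]^n$ and $\mathbf y$ over $[1,2]^m$. The set of $\mathbf a$ that have a witness is closed. So if $\Psi$ is false, it fails at an interior point.

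Introduce variables for $1$, $2$ and $\mathbf y$, and impose $1\le y_j\le2$. Represent every subterm as a difference of two quantities computed from $1,\mathbf a,\mathbf y$ by addition and multiplication. Each atom becomes $P\ge Q$, and adding $1$ to both sides ensures $P,Q\ge1$. Give each intermediate value a variable, making copies where indices must be distinct. Write each equality as two weak inequalities.

Assign the atom a score $\xi$ by $\xi Q=P$, and add the redundant bound $\xi\le P$. For two subformulas with scores $\xi,\xi'$, compute $S=\xi+\xi'$ and $\Pi=\xi\xi'$, and impose

$$
\xi_++\xi_-=S,\qquad \xi_+\xi_-=\Pi,\qquad \xi_-\le\xi_+\le S.
$$

These force $\xi_+$ and $\xi_-$ to be the larger and the smaller score. Use $\xi_+$ for a disjunction and $\xi_-$ for a conjunction. Finally, require the score of $\varphi$ to be at least $1$, which holds exactly when $\varphi$ does.

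All values are determined by $(\mathbf a,\mathbf y)$ and are positive when $\mathbf a>0$. Every new variable has an upper bound as in (N3). □

#### Step 2: removing the numbers

A *sign system* consists of polynomials $f_1,\dots,f_M$ with specified monomials and independent coefficients, together with a list of *rules*. A rule prescribes strict signs for some of the $f_l$. A coefficient vector is *solvable* if some $\mathbf x$ satisfies some rule. Rules are open conditions. So when the coefficients are non-zero, we can also make all $x_i$ and all $f_l(\mathbf x)$ non-zero.

**Lemma 10.** *From $\Psi$ one can compute in polynomial time a sign system of degree at most two. It is solvable for almost all coefficients if $\Psi$ is true, and unsolvable on a non-empty open set if $\Psi$ is false. Each of its polynomials takes both signs whenever its coefficients are non-zero.*

*Proof.* Each polynomial has the same monomials as a *model* with coefficients $\pm1$.

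| Polynomial | Model | Intended use |
|---|---|---|
| $\sigma_i$, for $i\le N$ | $x_i$ | sign of $x_i$ |
| $u_i$, for $i\le N$ | $x_i-1$ | unit on axis $i$ |
| $z_i$, for $i\le N$ | $x_i-1$ | a threshold near zero |
| $\ell_i,\ell_i'$, for $i\le n$ | $x_i-1$ | ends of an interval for $a_i$ |
| $f_h$, for $h\in\mathcal H$ | $h$ | a relaxation of $h\ge0$ |

The rules are as follows.

- **(R1)** For each polynomial $f$ other than the $\sigma_i$, choose $\boldsymbol\omega\in\{\pm1\}^N$ and $\eta=\pm1$ so that every term of its model has sign $\eta$ at $\boldsymbol\omega$. This is possible because its monomials are square-free and share no variable. The rule is: $\omega_i\sigma_i>0$ for all $i$, and $\eta f<0$.
- **(R2)** For each $h\in\mathcal H$, each monomial $\alpha$ with coefficient $+1$ in $h$ and each monomial $\beta$ with coefficient $-1$, the rule is: all $\sigma_i>0$; $u_i>0$ for the variables of $\alpha$; $u_i<0$ for the variables of $\beta$; $z_i<0$ for the remaining variable of $h$, if there is one; and $f_h<0$.
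- **(R3)** For each $i\le n$ there are two rules: $\ell_i<0<\ell_i'$, and $\ell_i<0<u_i$.
- **(R4)** The last rule is: all $\sigma_i>0$; $\ell_i'<0<\ell_i$ for all $i\le n$; and $f_h>0$ for all $h$.

Each polynomial has degree one in some variable, so it takes both signs.

*Suppose that $\Psi$ is true.* Consider non-zero coefficients for which no rule in (R1)–(R3) can be satisfied. Reflect coordinates so that each $\sigma_i$ is a positive multiple of $x_i$.

By (R1), $\eta f\ge0$ on the open orthant containing $\boldsymbol\omega$. Each term of $f$ dominates the others somewhere in that orthant. Hence every coefficient of $f$ has the sign of the corresponding coefficient of its model.

Rescale the coordinates by positive factors so that each $u_i$ has root $1$. The roots $\zeta_i,\lambda_i,\lambda'_i$ of $z_i,\ell_i,\ell'_i$ are positive. By (R3), $\lambda_i\le\min(\lambda'_i,1)$.

In (R2), let the variables of $\alpha$ decrease to $1$, those of $\beta$ increase to $1$, and the remaining variable decrease to $0$. Since $f_h\ge0$ along the way, its coefficients satisfy $c_\alpha\ge|c_\beta|$.

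Equality in any of these comparisons is a proper algebraic condition on the original coefficients. So all of them are strict outside a null set. Choose $a_i$ strictly between $\lambda_i$ and $\min(\lambda'_i,1)$, and extend $\mathbf a$ to $\mathbf x$ by (N1). Split $h=h^+-h^-$ into its positive and negative terms. Then $h^+(\mathbf x)\ge h^-(\mathbf x)>0$, and so

$$
f_h(\mathbf x)\ \ge\ (\min_\alpha c_\alpha)\,h^+(\mathbf x)-(\max_\beta|c_\beta|)\,h^-(\mathbf x)\ >\ 0.
$$

Thus $\mathbf x$ satisfies (R4).

*Suppose that $\Psi$ is false.* Take $\mathbf a^*$ from (N2). For $0<\delta<1/2$, let $O_\delta$ consist of the coefficient vectors that have the signs of the models and that satisfy the following, after the coordinates are rescaled to give each $u_i$ the root $1$:

- $\zeta_i<\delta/2$ and $a_i^*-\delta<\lambda_i<a_i^*<\lambda_i'<a_i^*+\delta$;
- the positive coefficients of each $f_h$ lie in $(1+\delta,1+2\delta)$;
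- the negative coefficients of each $f_h$ lie in $(-1,-1+\delta)$.

This set is open and non-empty. On it, no rule in (R1) or (R3) can be satisfied. Nor can one in (R2), since the other requirements of such a rule give $f_h>(1+\delta)-1-\delta/2>0$.

Suppose that (R4) could be satisfied at some point of $O_\delta$ for arbitrarily small $\delta$. In the rescaled coordinates, the solutions are bounded uniformly in $\delta$, by (N3) and induction on the index. A limit point as $\delta\to0$ is a non-negative extension of $\mathbf a^*$ with every $h\ge0$. This contradicts (N2). So some $O_\delta$ is entirely unsolvable. □

#### Step 3: removing the signs and the logic

We now turn the sign system into a template. First introduce variables $y_l$ with equations $c_ly_l=f_l(\mathbf x)$. We absorb $c_l$ into $f_l$, which affects neither null sets nor open sets.

For a set $Q$ of variables, the *clause* on $Q$ is the equation

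$$
c_0+\sum_{v\in Q}c_v\,v\,w_v^2=0, \tag{5}
$$

where the $w_v$ are new variables private to this clause. Given non-zero coefficients and non-zero values on $Q$, it can be solved with non-zero $w_v$ unless every $c_vv$ has the sign of $c_0$. So a clause forbids exactly one sign pattern on $Q$. The coefficients decide which, and each pattern is forbidden on an open set of coefficients.

Regard a rule as a set of *literals*, each of the form $y_l>0$ or $y_l<0$. Add the $M$ contradictory rules $\{y_l>0,\ y_l<0\}$. Let $J$ be the number of pairs $(R,L)$ with $R$ a rule and $L\in R$, and let $d$ be the least integer with $2^d>J$.

For each rule $R$, introduce a variable $\theta_R$ and a *register* $D_R$ of $2d$ new variables, *controlled* by $\theta_R$. For each literal $L$ on $y_l$, introduce a register $D_L$ of $2d$ new variables, controlled by $y_l$. Add these clauses:

- **(C1)** for each variable $v$ of each register, a clause on $v$ and the register's controller;
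- **(C2)** one clause on all the $\theta_R$;
- **(C3)** for each pair $L\in R$, a clause on $D_R\cup D_L$.

The template has polynomial size and degree three.

*Suppose that $\Psi$ is false.* Take the $f_l$ in the unsolvable open set of Lemma 10, and choose the forbidden patterns as follows. The clauses (C1) force all of $D_R$ to be negative when $\theta_R>0$, and all of $D_L$ to be negative when $L$ is false. The clauses (C2) and (C3) forbid the all-negative pattern.

In a solution, some $\theta_R$ is positive, so $D_R$ is negative. For each $L\in R$, the register $D_L$ then contains a positive variable, so $L$ is true. Hence $R$ is satisfied, which is impossible. The template is therefore unsolvable on a non-empty open set.

*Suppose that $\Psi$ is true.* Let the clauses have any non-zero coefficients. A clause (C1) restricts its register variable for only one sign of the controller, and it can always be satisfied. Each register therefore has a sign of its controller for which at least $d$ of its variables are unrestricted. Fix such a sign, and call the register *safe* when its controller has that sign.

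Since $2^d>J$, a safe register can be set so that it satisfies (C1) and disagrees with the forbidden pattern of every clause (C3) containing it.

It now suffices to find $\mathbf x$ and a rule $R$ such that $D_L$ is safe for every $L\in R$. Indeed, we can then make $D_{R'}$ safe for all $R'\ne R$, and choose the sign of $\theta_R$ to satisfy (C2). Every clause (C3) will contain a safe register. There are two cases.

- The two literals on some $y_l$ have the same safe sign. Choose $\mathbf x$ so that $f_l(\mathbf x)$ has that sign, and use the contradictory rule for $y_l$.
- They have opposite safe signs for every $l$. Let $\epsilon_l$ be the safe sign for the literal $y_l>0$. Then $D_L$ is safe exactly when $L$ holds for the value $\epsilon_lf_l(\mathbf x)$. By Lemma 10, for almost all coefficients, all $2^M$ systems $(\pm f_1,\dots,\pm f_M)$ are solvable. This supplies $\mathbf x$ and $R$.

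So the template is solvable for almost all coefficients. □

**Remark.** In the last argument, the solution can be chosen so that no proper non-empty sub-sum of the terms of an equation vanishes. For $y_l=f_l(\mathbf x)$, this holds because $\mathbf x$ ranges over an open set. For (5), the terms $c_vvw_v^2$ range over a relatively open subset of the hyperplane on which their sum is $-c_0$. No proper sub-sum vanishes identically there.

### A.3 Proof of Theorem 3

Membership follows from the density argument of A.2. For hardness, we realize the template of A.2 by a graph.

**From the template to gates.** A *gate system* has non-zero real variables and equations of the forms

$$
u=\kappa,\qquad u=\kappa vw,\qquad u=\kappa v+\kappa'w,
$$

with all constants independent. For each term of the template, introduce new variables $e,e',\nu$ and the gates

$$
e=\kappa_1,\qquad e'=\kappa_2,\qquad e=\kappa_3\nu+\kappa_4e'. \tag{6}
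$$

They force $\nu=(\kappa_1-\kappa_2\kappa_4)/\kappa_3$. Use product gates to multiply $\nu$ by the variables of the term's monomial, and call the result $\tau$. For an equation with terms $\tau_1,\dots,\tau_q$, where $q\ge2$, use sum gates to combine the first $q-1$ into a variable $v$. Then impose $\tau_q=\kappa ve''$ and $e''=\kappa'$, with $e''$ new.

Eliminating the new variables returns the template. The coefficient of each term is $\pm\nu$ times a product of constants outside (6). Every solution of the gates gives a solution of the template. Conversely, a solution as in the Remark gives a solution of the gates, since all intermediate values are non-zero.

Fix non-zero values for all constants other than the $\kappa_1$'s. The map from the $\kappa_1$'s to the template's coefficients is then an affine bijection, so null sets pull back to null sets. Every coefficient vector is also attained with positive constants, by taking each $\kappa_2$ large.

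Hence the gate system is almost always solvable if $\Psi$ is true. If $\Psi$ is false, continuity makes it unsolvable on a non-empty open set of positive constants.

**From gates to a graph.** For each variable $u$, create a sink cluster $\{u_0,u_1\}$. It represents the value $u=t_{u_1}/t_{u_0}$. For each gate, create a sink cluster $\{g_0,g_1,g_2\}$.

Given a non-empty set $B$ of nodes of a gate cluster and a node $g$ of the same cluster, the *link* $u\sim B/g$ is a new cluster $\{r_0,r_1\}$ with edges

$$
r_0\to u_0,\qquad r_1\to u_1,\qquad r_0\to g,\qquad r_1\to q\quad(q\in B).
$$

There are no intra-cluster edges, so $\mathbf s=\mathbf t$. The equations (1) for the link say that the vectors

$$
(a_{r_0u_0}t_{u_0},\ a_{r_1u_1}t_{u_1})\qquad\text{and}\qquad\Big(a_{r_0g}t_g,\ \sum_{q\in B}a_{r_1q}t_q\Big)
$$

are both multiples of $(t_{r_0},t_{r_1})$. Assume that the weights, and the entries of $\mathbf t$ on sink clusters, are non-zero. Then this can be arranged exactly when

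$$
u=\frac{a_{r_0u_0}}{a_{r_1u_1}a_{r_0g}}\sum_{q\in B}a_{r_1q}\frac{t_q}{t_g}. \tag{7}
$$

In that case $t_{r_0}$, $t_{r_1}$ and both high-level weights are automatically non-zero. Use the following links.

| Gate | Links |
|---|---|
| $u=\kappa$ | $u\sim\{g_0\}/g_0$ |
| $u=\kappa vw$ | $v\sim\{g_1\}/g_0,\quad w\sim\{g_2\}/g_1,\quad u\sim\{g_2\}/g_0$ |
| $u=\kappa v+\kappa'w$ | $v\sim\{g_1\}/g_0,\quad w\sim\{g_2\}/g_0,\quad u\sim\{g_1,g_2\}/g_0$ |

In the last two rows, the links for $v$ and $w$ determine $(t_{g_0}:t_{g_1}:t_{g_2})$, with non-zero entries. The link for $u$ then becomes the gate equation.

Each resulting constant is a product of weights and their inverses. It contains, to the first power, a weight $a_{r_1q}$ of the link for $u$ that occurs in no other constant. So null sets of constants pull back to null sets of weights, and all positive constants arise from positive weights.

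For non-zero weights, a marginalization-free abstraction therefore exists exactly when the gate system is solvable, and it is then proper. This proves properties 2 and 3. Property 1 holds by construction. □

### A.4 Proof of Proposition 5

Given a CNF formula $\phi$, build a gate system with a single copy of (6). For each Boolean variable, take real variables $x_i,\bar x_i$ for its two literals, with the gate $\bar x_i=\kappa\nu x_i$. For each disjunction, use product, sum and constant gates to impose $\sum_Lc_LLw_L^2=c_0$. The sum is over its literals, and the $w_L$ are new. Convert the gates to a graph as in A.3.

With positive weights, all $c_L$ and $c_0$ are positive. By the Remark, the gates for a disjunction are solvable exactly when one of its literals is positive. If $\nu>0$, all literals can be made positive. If $\nu<0$, the system is solvable exactly when $\phi$ is satisfiable.

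The event $\nu<0$ depends only on the links of (6). It occurs when $\kappa_1$ is small, so its probability is an absolute constant $q>0$. Take $K$ disjoint copies of the graph. An abstraction exists with probability $1$ if $\phi$ is satisfiable, and $(1-q)^K$ otherwise. Since $p=O(K|\phi|)$, a sufficiently large polynomial $K$ gives the claim. □

### A.5 Proof of Proposition 6

We use the theorem of Bott & Milnor (1958) and Kervaire (1958): a bilinear map $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ without zero divisors exists only for $n\in\{1,2,4,8\}$. The translation into matrix spaces without rank-one elements is classical.

Call the clusters $P,Q_1,\dots,Q_n,K$. For $\mathbf z\in\mathbb R^{n^2-n}$, let $\Lambda(\mathbf z)$ be the $n\times n$ matrix whose $h$-th column is $\mathbf A_{PQ_h}\mathbf A_{Q_hK}\mathbf z$. By (1), a proper abstraction makes $\Lambda(\mathbf t_K)$ have rank one.

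Let $n\in\{2,4,8\}$. Multiplication in the corresponding division algebra is a linear surjection $\mathbb R^n\otimes\mathbb R^n\to\mathbb R^n$. Its kernel has dimension $n^2-n$ and contains no rank-one matrix. Take $\mathbf A_{PQ_h}=\mathbf I$, and choose the other weights so that $\Lambda$ is an isomorphism onto this kernel. Then $\Lambda$ has rank at least two everywhere on the unit sphere. By compactness this persists for nearby weights, so $\pi$ is not guaranteed.

Let $n\notin\{2,4,8\}$. For a dense set of weights, all $\mathbf A_{PQ_h}$ are invertible and $\Lambda$ is injective. The quotient by the image of $\Lambda$ defines a bilinear map into $\mathbb R^n$, which must have zero divisors. So $\Lambda(\mathbf z)=\mathbf t\boldsymbol\lambda^T$ for some non-zero vectors $\mathbf z,\mathbf t,\boldsymbol\lambda$.

Choose nearby $\mathbf z',\mathbf t',\boldsymbol\lambda'$ such that they and all $\mathbf A_{PQ_h}^{-1}\mathbf t'$ have no zero entry. A small rank-one change of each $\mathbf A_{Q_hK}$ gives

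$$
\mathbf A_{Q_hK}\mathbf z'=\lambda_h'\mathbf A_{PQ_h}^{-1}\mathbf t'.
$$

Then $\mathbf t_K=\mathbf z'$, $\mathbf t_{Q_h}=\mathbf A_{PQ_h}^{-1}\mathbf t'$ and $\mathbf t_P=\mathbf t'$ form a proper abstraction. Thus $W$ is dense. □

### A.6 Proof of Theorem 7

*Part 1.* Repeat A.1 with $\tilde{\mathbf A}$ fixed. The vectors become $\mathbf v_{rq}=\mathbf e(s_q)-\mathbf e(t_r)$, and those of a transversal are independent exactly when it is a forest. If the Forest condition fails, almost no $\mathbf A$ has a proper solution.

If it holds, almost every real $\mathbf A$ has a proper complex solution. The system is now linear with real coefficients, so no coordinate $t_r$ vanishes identically on its real solution space. Almost every vector in that space is therefore proper.

*Part 2.* The test is again matroid intersection. Now assume All-In, One-Child and an acyclic $\mathcal G_\pi$. Take a transversal containing all loops, and suppose it has a cycle. Consider a topologically first cluster that the cycle meets.

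A head $q^+$ in this cluster can use only its loop, since its other edges come from earlier clusters. So it is not on the cycle. A tail $r^-$ in this cluster has at most one edge besides its loop, and the loop leads to $r^+$. So it is not on the cycle either, a contradiction.

*Part 3.* Rescaling $Y_i$ by $\gamma_i$ multiplies $\tilde a_{ij}$ by $\gamma_j/\gamma_i$. On a forest, this can make every $\tilde a_{ij}$ equal to $1$. Feasibility then gives a set of positive measure for this one $\tilde{\mathbf A}$, and part 1 applies. □

### A.7 Proof of Corollary 8

Take $(\mathcal G,\pi)$ from Theorem 3, with $k$ clusters. From each node of $\pi(i)$, start two private directed paths, with $1$ and $i+1$ new nodes respectively. For $1\le g\le k+1$, let $D_g$ consist of the new nodes that are $g-1$ steps from the end of their path. This gives an acyclic graph and a partition $\hat\pi$ with $2k+1$ clusters. It satisfies All-In and has no intra-cluster edge.

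For non-zero weights, any proper abstraction along $\pi$ extends to $\hat\pi$. Set the new high-level weights to $1$ and solve $a_{rq}t_q=t_r$ down each path. Conversely, a proper abstraction along $\hat\pi$ restricts to one along $\pi$. So $\hat\pi$ is guaranteed exactly when $\pi$ is.

Distinct clusters of $\hat\pi$ have distinct sets of children. Indeed, $D_1$ has none, $D_g$ has only $D_{g-1}$, and the new children of $\pi(i)$ are $D_1$ and $D_{i+1}$.

Let $\pi'$ be any guaranteed partition without intra-cluster edges. It satisfies All-In. We show that two nodes $r,r'$ in the same $\pi'$-cluster lie in the same $\hat\pi$-cluster, by induction on the length of the longest path starting at either. Each child of $r$ shares a $\pi'$-cluster with some child of $r'$, and conversely. By induction, $r$ and $r'$ point to the same set of $\hat\pi$-clusters. That set determines their own cluster.

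Thus $\pi'$ refines $\hat\pi$. With budget $2k+1$, it must equal $\hat\pi$. □

## B EXAMPLES

### B.1 Example 1: A guaranteed partition with branching

Take clusters $\{1\},\{2,3,4\},\{5,6\},\{7,8\}$ and edges

$$
1\to2,3,4;\qquad 2\to5,7;\qquad 3\to5,7,8;\qquad 4\to6,8.
$$

Anonymous (2026, Appendix B.1) gives weights on this graph for which the abstraction cancels an edge. Those weights are exceptional. The eight loops, together with $1\to2$, $2\to5$, $2\to7$, $3\to5$, $3\to8$, $4\to6$ and $4\to8$, form a transversal that is a tree. The partition is guaranteed by Theorem 7, although it violates One-Child.

### B.2 Example 2: A balanced function

Take clusters $\{1,2\},\{3\},\{4\}$, with all four edges from $\{1,2\}$ to $\{3,4\}$. There is only one transversal. The function equal to $+1$ on $1\to3$ and $2\to4$, to $-1$ on $1\to4$ and $2\to3$, and to $0$ on the loops is balanced. The partition is therefore infeasible. The values of this function are the exponents in the required fine-tuning, $a_{13}a_{24}a_{14}^{-1}a_{23}^{-1}=1$.
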